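# AVERAGE REWARD MARKOVIAN DECISION PROCESSES IN THE OPEN-LOOP ERGODIC CASE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper deals with Markovian decision processes on a Borel state space $S$ whose state is seen through a channel. At every stage an action $a\in A$ is chosen on the basis of the outputs received so far. A reward $r(s,a)$ is earned, the state moves according to $q(\cdot|s,a)$, and the new state $s'$ produces an output with law $O(\cdot|s')$. The criterion is the long-run expected average reward.

Our starting point is a hypothesis of Iwamoto [12, Theorem 4], made in order to extend White's successive approximations [22]. It asks for a state $s_0$, an integer $\nu$ and an $\alpha>0$ such that
$$q^{(\nu+1)}(\{s_0\}\mid s;\,a_1,\dots,a_{\nu+1})\ge\alpha\qquad\text{for all } s\in S,\ a_1,\dots,a_{\nu+1}\in A. \tag{1}$$
The actions in (1) are fixed in advance, so this *open-loop* condition involves neither policies nor observations. However, the proof in [12] moves an infimum over actions outside an integral. It is valid if (1) is required of all sequences of decision rules, but with (1) as stated the theorem fails for every $\nu\ge1$ and $\alpha<1$. Feedback can avoid a state which no fixed sequence of actions avoids.

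Our purpose is to determine how much information the feedback may carry before open-loop ergodicity is lost. Suppose that every fixed sequence of actions avoids $s_0$ for $n$ stages with probability at most $Ke^{-\gamma n}$. Suppose also that the other states are observed through a finite channel with Shannon capacity $C$, zero-error list capacity $\log\kappa$ and Gallager function $E_0$. We prove that the supremum of the mean time to reach $s_0$, over all such processes and all policies, behaves as follows when $K\to\infty$:
$$\begin{cases}\infty & \text{if } \gamma\le\log\kappa,\\ K^{\rho+o(1)} & \text{if } \log\kappa<\gamma<C,\\ (1+o(1))\log K/(\gamma-C) & \text{if } \gamma>C.\end{cases}$$
Here $\rho$ is the largest root of $E_0(\rho)=\rho\gamma$. Corresponding upper bounds hold for arbitrary Borel channels.

The same constant $\kappa$ governs the average reward problem. Let the actions be compact, the reward bounded, and the data continuous in the action ($q$ in total variation). We solve the optimality equation on the space of conditional distributions, and obtain an optimal stationary policy, in each of three cases.

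- The indicator of $s_0$ has a bounded unbiased estimate from the output, and either $\gamma>\log\kappa$ or (1) holds with $(1-\alpha)\kappa^\nu<1$.
- All states are observed through a flat channel (a quantizer or an erasure channel, for example), and (1) holds with $(1-\alpha)\kappa^\nu<1$.
- All states are observed through a channel with $\kappa=1$ (a bounded sensor in Gaussian noise, for example), and the open-loop chains forget their initial state uniformly.

For finite channels these thresholds are exact.

The works of Platzman [17], Borkar [5], Hsu, Chuang and Arapostathis [11], and Demirci, Kara and Yüksel [8] solve the optimality equation under partial observation. Their conditions bear on one-step kernels, on all admissible policies, or on products of matrices indexed by the outputs. Chatterjee, Lurie, Saona and Ziliotto [6] use open-loop ergodicity for finite models without observations, and primitivity of such products when observations are present. For chains without control, van Handel [21] derives filter stability from ergodicity and nondegenerate noise, and Kaijser [13] shows that ergodicity alone is not enough.

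The comparison of closed and open loops by information goes back at least to Touchette and Lloyd [20]. Capacity thresholds for stabilizing unstable systems are due to Sahai and Mitter [18], Matveev and Savkin [16], and Kawan and Yüksel [14], among others. The exponent $\rho$ is familiar from sequential decoding [1]. We have not found the thresholds above in the literature on recurrence or on average rewards.

Section 2 contains the definitions. In Section 3 we establish the three regimes. In Section 4 we solve the optimality equation and show that the side conditions cannot be omitted. In Section 5 we relate the average problem to the discounted one, and find exactly when the theorem of [12] holds for a given finite number of actions.

## 2. Definitions and the decision problem.

Let $S$, $A$ and $Y$ be non-empty Borel sets, and let $P(X)$ be the set of probabilities on $X$. Let $q$ be a stochastic kernel on $S$ given $S\times A$, let $O$ be one on $Y$ given $S$, and let $r:S\times A\to[0,1]$ be Borel. For probabilities we write $d(\mu,\mu')=\sup_E|\mu(E)-\mu'(E)|$. The number $1-d(\mu,\mu')$ is the mass of $\mu\wedge\mu'$ and is called their *overlap*. For a function $v$ we write $\operatorname{sp}(v)=\sup v-\inf v$.

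The initial state $x_0$ has a known law $b\in P(S)$. At stage $t\ge1$ an action $a_t$ is taken, then $x_t$ is drawn from $q(\cdot|x_{t-1},a_t)$ and $y_t$ from $O(\cdot|x_t)$. A *policy* $\pi$ draws $a_t$ from a stochastic kernel given the history $h_{t-1}=(a_1,y_1,\dots,a_{t-1},y_{t-1})$. With $r_t=r(x_{t-1},a_t)$ and $0\le\beta<1$, put
$$V_n(b)=\sup_\pi E^\pi_b\sum_{t=1}^n r_t,\qquad I^\beta(b)=\sup_\pi E^\pi_b\sum_{t\ge1}\beta^{t-1}r_t,\qquad J(\pi)(b)=\liminf_{n\to\infty}\frac1nE_b^\pi\sum_{t=1}^n r_t .$$

Fix a state $s_0$ and let $\tau=\min\{t\ge1: x_t=s_0\}$. Let $u_n$ be the supremum of $P(\tau>n)$ over all initial states and all fixed sequences of actions. Condition (1), in which we always take $\nu\ge1$, gives $u_{\nu+1}\le1-\alpha$. The closed-loop quantity of interest is
$$H=\sup_{b,\pi}E^\pi_b\,\tau .$$
The continuation of a policy after a given past is again a policy. Hence $H\le N/\varepsilon$ whenever $P_b^\pi(\tau\le N)\ge\varepsilon$ for all $b$ and $\pi$.

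We write $P^{(U)}$ for the law of the process, under the same $b$ and $\pi$, when $O$ is replaced by another kernel $U$. If all rows of $U$ equal $\lambda\in P(Y)$, we write $P^{(\lambda)}$. Under $P^{(\lambda)}$ the history is generated without reference to the states. Given the history, the states therefore move as under a fixed sequence of actions, and
$$P^{(\lambda)}(\tau>n)\le u_n. \tag{2}$$

A *channel* is a stochastic kernel $W$ on $Y$ given a Borel set $I$. It is *finite* if $I$ and $Y$ are finite. By $d\lambda/d\mu$ we mean the density of the absolutely continuous part of $\lambda$, chosen jointly Borel when $\mu$ is a kernel. Put
$$D_\rho(\mu\|\lambda)=-\frac{1+\rho}{\rho}\log\int\Big(\frac{d\lambda}{d\mu}\Big)^{\rho/(1+\rho)}d\mu\quad(\rho>0),\qquad D_0(\mu\|\lambda)=-\int\log\frac{d\lambda}{d\mu}\,d\mu,$$
$$C(\rho)=\inf_{\lambda\in P(Y)}\ \sup_{i\in I}D_\rho(W(\cdot|i)\,\|\,\lambda).$$
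Thus $D_\rho$ is the Rényi divergence of order $1/(1+\rho)$, and $C(\rho)$ is non-increasing by Jensen's inequality. Let $\kappa=\kappa(W)\in[1,\infty]$ be the infimum of the numbers $k$ for which there are a channel $U$, a $\lambda\in P(Y)$ and a $c\in(0,1]$ with
$$c\,U(\cdot|i)\le W(\cdot|i),\qquad U(\cdot|i)\le k\lambda\qquad\text{for all } i. \tag{3}$$

For a finite channel the following facts are known (Csiszár [7], Gallager [10]). The function $C$ is continuous on $[0,\infty)$, the number $C(0)$ is the maximal mutual information between input and output, and
$$\rho\,C(\rho)=E_0(\rho):=\max_{p\in P(I)}\Big\{-\log\sum_y\Big(\sum_ip(i)W(y|i)^{1/(1+\rho)}\Big)^{1+\rho}\Big\}. \tag{4}$$
Moreover, for given $k$ and $\lambda$, (3) can be met exactly when $\lambda$ gives mass at least $1/k$ to the support of every row. With $I_y=\{i:W(y|i)>0\}$, the minimax theorem therefore yields
$$1/\kappa=\min_{p\in P(I)}\max_y\,p(I_y). \tag{5}$$
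So $\log\kappa$ is the zero-error list capacity of Elias [9]. It equals Shannon's zero-error feedback capacity [19] when the latter is positive.

LEMMA 1. *For every channel, $\log\kappa=\inf_{\rho>0}C(\rho)$.*

PROOF. Put $\sigma=1/(1+\rho)$ and $\ell=d\lambda/dW(\cdot|i)$. If (3) holds, then $f=dU/dW$ satisfies $f\le1/c$ and $f\le k\ell$. Hence
$$\int\ell^{1-\sigma}dW\ge k^{\sigma-1}c^\sigma\int f\,dW=k^{\sigma-1}c^\sigma,$$
and $C(\rho)\le\log k+\rho^{-1}\log(1/c)$.

Conversely, let $C(\rho)<C'<\log k$, and choose $\lambda$ with $\int\ell^{1-\sigma}dW\ge e^{-(1-\sigma)C'}$ for all $i$. The set $\{\ell>R\}$ contributes at most $R^{-\sigma}$ to this integral. By Jensen's inequality, $\int_{\ell\le R}\ell\,dW\ge1/k$ for all $i$ once $R$ is large. Normalizing $\ell1_{\{\ell\le R\}}W$ gives a channel $U$ which satisfies (3) with $c=1/(kR)$. ∎

## 3. Return times and the capacities of the channel.

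We say that the process is *observed through* $W$ if $O(\cdot|s)=W(\cdot|i(s))$ for all $s\ne s_0$, where $i(\cdot)$ is Borel. The row $O(\cdot|s_0)$ is arbitrary and may charge additional outputs. For $K\ge1$ and $\gamma>0$ we consider the open-loop bound
$$u_n\le Ke^{-\gamma n},\qquad n=0,1,2,\dots. \tag{6}$$

THEOREM 1. *Let the process be observed through an arbitrary channel $W$.*

(a) *If $u_{\nu+1}\kappa^\nu<1$ for some $\nu\ge1$, with $\kappa<\infty$, then $H<\infty$. This is the case if (6) holds with $\gamma>\log\kappa$.*

(b) *If (6) holds and $C(\rho)<\gamma$ for some $\rho>0$, then $H\le c_1K^\rho(1+\log K)$, where $c_1$ depends only on $\rho$ and $\gamma-C(\rho)$.*

(c) *If (6) holds and $C(0)<\gamma$, then $H<\infty$ and $(\gamma-C(0))(H-1)\le\log 2K+2\log H$.*

PROOF. (a) Choose $k,U,\lambda,c$ as in (3) with $u_{\nu+1}k^\nu<1$. Replace $W$ by $U$, leaving the row at $s_0$ unchanged. The event $\{\tau>\nu+1\}$ is decided when only $\nu$ outputs have been drawn, and on this event none of them comes from $s_0$. By (3) and (2), $P^{(U)}(\tau>\nu+1)\le k^\nu u_{\nu+1}$. Hence
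$$P(\tau\le\nu+1)\ge c^\nu P^{(U)}(\tau\le\nu+1)\ge c^\nu(1-k^\nu u_{\nu+1})>0 .$$

(b) Put $C'=(C(\rho)+\gamma)/2$, and choose $\lambda$ with $D_\rho(W(\cdot|i)\|\lambda)\le C'$ for all $i$. Define
$$X_n=e^{\gamma n}\prod_{t=1}^n\frac{d\lambda}{dO(\cdot|x_t)}(y_t).$$
Each density turns the law of the corresponding output into a measure not exceeding $\lambda$. By (2) and (6),
$$E[X_n;\ \tau>n]\le e^{\gamma n}P^{(\lambda)}(\tau>n)\le K. \tag{7}$$
Put $\sigma=1/(1+\rho)$, $R=e^{(1-\sigma)(\gamma-C')/2}>1$ and $m_n=E[X_n^{1-\sigma};\ \tau>n]$. Then $m_0=1$, and $m_n\le K^{1-\sigma}$ by (7). Integrating out $y_{n+1}$, and then using Hölder's inequality with (7), we obtain
$$m_{n+1}\ge R^2\big(m_n-E[X_n^{1-\sigma};\ \tau=n+1]\big)\ge R^2\big(m_n-K^{1-\sigma}P(\tau=n+1)^\sigma\big). \tag{8}$$

Let $N$ be the least integer exceeding $2\log K/(\gamma-C')$, and let $\varepsilon=(1-1/R)^{1+\rho}K^{-\rho}$. Suppose that $P(\tau\le N)<\varepsilon$. Since $\rho\sigma=1-\sigma$, the term subtracted on the right of (8) is less than $1-1/R$ for every $n<N$. By induction, $m_n\ge1$ and $m_{n+1}\ge Rm_n$ for these $n$. Then $m_N\ge R^N>K^{1-\sigma}$, a contradiction. Thus $H\le N/\varepsilon$.

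(c) Finiteness follows from (a) and Lemma 1. Let $C(0)<C'<\gamma$, choose $\lambda$ with $D_0(W(\cdot|i)\|\lambda)\le C'$ for all $i$, and define $X_n$ as before. Put $\tau'=\min(\tau-1,N)$. The event $\{\tau>t\}$ is decided before $y_t$ is drawn, so
$$E\log X_{\tau'}\ge(\gamma-C')\sum_{t=1}^NP(\tau>t)=(\gamma-C')E\tau'.$$
On the other hand, (7) gives $E[X_{\tau'}(1+\tau')^{-2}]\le K\sum_{n\ge1}n^{-2}\le2K$. Jensen's inequality then yields $E\log X_{\tau'}\le\log2K+2\log H$. Let $N\to\infty$ and $C'\downarrow C(0)$, and take the supremum over $b$ and $\pi$. ∎

We now show that these bounds are sharp. Let $H(K,\gamma)$ be the supremum of $H$ over all processes which are observed through $W$ and satisfy (6). For $\gamma>\log\kappa$ put
$$\rho(\gamma)=\inf\{\rho>0:\ C(\rho)<\gamma\},$$
which is finite by Lemma 1. If $W$ is finite and $\log\kappa<\gamma<C(0)$, then $\rho(\gamma)$ is positive and is the largest root of $E_0(\rho)=\rho\gamma$.

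THEOREM 2. *Let $W$ be a finite channel and let $\gamma>0$.*

(a) *If $\gamma\le\log\kappa$, then $H(K,\gamma)=\infty$ for all $K\ge\kappa$.*

(b) *If $\gamma>\log\kappa$, then $\log H(K,\gamma)/\log K\to\rho(\gamma)$ as $K\to\infty$.*

(c) *If $\gamma>C(0)$, then $H(K,\gamma)/\log K\to1/(\gamma-C(0))$ as $K\to\infty$.*

PROOF. The upper bounds follow from Theorem 1. For the lower bounds we construct two processes. In both, the actions are the outputs of $W$, the state $s_0$ is absorbing, and the reward is $0$ at $s_0$ and $1$ elsewhere. In both we use the policy $a_{t+1}=y_t$ until $s_0$ is reached.

*The echo process.* Let $p$ attain the minimum in (5), and let $S=I\cup\{s_0\}$. State $i$ is observed with the row $W(\cdot|i)$. Under action $a$, its successor is drawn from $p$ if $i\in I_a$, and is $s_0$ otherwise. For fixed actions, each stage after the first is survived with probability at most $1/\kappa$. Thus
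$$u_n\le\kappa^{1-n}. \tag{9}$$
Starting from a known $i$, take a first action $a$ with $i\in I_a$ and then repeat the outputs. The state $s_0$ is never reached. This proves (a).

*The gambling process.* We use Kelly's betting scheme [15], with the tilted stakes studied in [4]. Let $\rho\ge0$ and $\sigma=1/(1+\rho)$. Let $p$ attain the maximum in (4), or the capacity $C(0)$ if $\rho=0$. Put
$$f_a(i)=e^{-\gamma}\,W(a|i)^\sigma\Big/\sum_jp(j)W(a|j)^\sigma,$$
with $f_a\equiv e^{-\gamma}$ if the denominator vanishes. Then $\sum_ip(i)f_a(i)=e^{-\gamma}$ for every $a$.

Let $K'=Ke^{-\gamma}\ge1$. The states are $s_0$, an entrance state, and the pairs $(z,i)\in[1,K']\times I$. A pair is observed with the row $W(\cdot|i)$, and the entrance state with any row of $W$. The entrance state leads to $(K',j)$. Under action $a$, the pair $(z,i)$ leads to $(z',j)$ with $z'=\min(K',zf_a(i))$ if $z'\ge1$, and to $s_0$ otherwise. Each time, $j$ is drawn afresh from $p$.

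Let $Z_t$ be the first coordinate of $x_t$, with $Z_t=0$ at $s_0$. For fixed actions, $Z_1\le K'$ and $EZ_{t+1}\le e^{-\gamma}EZ_t$ for $t\ge1$. Hence $P(\tau>n)\le EZ_n\le Ke^{-\gamma n}$, which is (6).

Now start at the entrance state and repeat the outputs. Let $(i_t,y_t)$ be independent with law $p(i)W(y|i)$, and put $\xi_t=f_{y_t}(i_t)>0$. Then $\tau$ is distributed as the first time at which the sequence
$$z_1=K',\qquad z_{t+1}=\min(K',z_t\xi_t)$$
falls below $1$.

If $0<\rho<\rho(\gamma)$, then (4) gives $E\xi_t^{-\rho}=e^{\rho(\gamma-C(\rho))}\le1$. Since $z_{t+1}^{-\rho}\le K'^{-\rho}+z_t^{-\rho}\xi_t^{-\rho}$, the sequence $z_t^{-\rho}-tK'^{-\rho}$ is a supermartingale starting from $0$. Stopping it at $\min(\tau,n)$ gives $P(\tau\le n)\le K'^{-\rho}E\tau$. Hence $E\tau\ge K'^\rho$. Together with $H\ge1$, this proves (b).

If $\rho=0$ and $\gamma>C(0)$, the random walk $S_n=\sum_{t\le n}\log\xi_t$ has drift $C(0)-\gamma<0$, and
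$$\log z_{n+1}=\log K'+S_n-\max_{0\le j\le n}S_j.$$
The maximum stays bounded almost surely. By the law of large numbers, $\tau/\log K\to1/(\gamma-C(0))$ almost surely as $K\to\infty$. Fatou's lemma gives (c). ∎

## 4. The optimality equation and the existence of an optimal stationary policy.

From now on we assume that $A$ is a compact metric space and that, for each $s$, the reward $r(s,a)$ is continuous in $a$ and $q(\cdot|s,a)$ is $d$-continuous in $a$. No continuity in $s$ is required. These conditions are automatic when $A$ is finite.

Let $b_t$ be the conditional law of $x_t$ given $h_t$. There is a Borel map $F$, independent of the policy, such that $b_t=F(b_{t-1},a_t,y_t)$ [3, Chapter 10]. Given $(h_{t-1},a_t)$, the output $y_t$ has the law $R(\cdot|b_{t-1},a_t)$ obtained by composing $b_{t-1}$, $q$ and $O$. A policy is *stationary* if $a_t=f(b_{t-1})$ for a Borel map $f$. For $v$ on $P(S)$ put
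$$Tv(b)=\max_{a\in A}\Big\{\int r(s,a)\,b(ds)+\int v(F(b,a,y))\,R(dy|b,a)\Big\}.$$
The *optimality equation* is
$$g+v(b)=Tv(b),\qquad b\in P(S). \tag{10}$$
We shall solve it in the class $\mathcal L$ of Borel functions for which
$$[v]=\sup_{b\ne b'}|v(b)-v(b')|\big/\sqrt{d(b,b')}$$
is finite. Note that $\operatorname{sp}(v)\le[v]$.

Let $P,P'$ be probabilities on a product $Z\times S$ of Borel sets. Write their marginals on $Z$ as $\bar P=p\Lambda$ and $\bar P'=p'\Lambda$, and their conditional laws on $S$ as $b_z$ and $b'_z$. The quantity
$$\Psi(P,P')=\int\sqrt{p\,p'\,d(b_z,b_z')}\;d\Lambda$$
does not depend on the dominating measure $\Lambda$.

LEMMA 2. *For $v\in\mathcal L$,*
$$\Big|\int v(b_z)\,d\bar P-\int v(b'_z)\,d\bar P'\Big|\le\operatorname{sp}(v)\,d(\bar P,\bar P')+[v]\,\Psi(P,P')\le3[v]\sqrt{d(P,P')}.$$

PROOF. Split each marginal into $(p\wedge p')\Lambda$ and a remainder of mass $d(\bar P,\bar P')$. Since $p\wedge p'\le\sqrt{pp'}$, the first inequality follows.

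If $p\le p'$, the negative part of $p(b_z-b_z')$ is dominated by that of $pb_z-p'b'_z$. By symmetry, $(p\wedge p')\,d(b_z,b'_z)\le\|pb_z-p'b'_z\|$ in all cases, where $\|\cdot\|$ is the total variation norm. The right side has integral $2d(P,P')$, and $p\vee p'$ has integral at most $2$. Schwarz's inequality gives $\Psi\le2\sqrt{d(P,P')}$, and the second inequality follows. ∎

Apply Lemma 2 to the law of $(y_1,x_1)$. For fixed $b$, the expressions maximized in $Tv(b)$ are then equicontinuous in $a$ over any family of functions with $[v]$ bounded. So the maximum is attained by a Borel selector, and $T$ maps $\mathcal L$ into itself. Backward induction gives
$$T^nv(b)=\max_\pi E_b^\pi\Big[\sum_{t=1}^nr_t+v(b_n)\Big],\qquad V_n=T^n0. \tag{11}$$

We call $s_0$ *identifiable* if there is a bounded Borel function $\phi$ with $\int\phi\,dO(\cdot|s)=1_{\{s=s_0\}}$ for all $s$. For finite $Y$ this says that $O(\cdot|s_0)$ is not a linear combination of the other rows. It does not require that a visit to $s_0$ can ever be recognized with certainty.

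For states which are not identifiable we need a second constant. Let $\bar\kappa(O)$ be the infimum of $\int w\,d\mu$ over all $\sigma$-finite measures $\mu$ and bounded Borel functions $w\ge0$ such that
$$O(\cdot|s)\le\mu,\qquad\int w\,dO(\cdot|s)\ge1\qquad\text{for all } s. \tag{12}$$
Normalizing $wO$ shows that $\kappa(O)\le\bar\kappa(O)$. The counting measure with $w=1$ shows that $\bar\kappa(O)\le|Y|$ for finite $Y$.

We call a channel *flat* if all its rows are restrictions of one $\sigma$-finite measure $\mu$ to subsets of $Y$. Quantizers, erasure channels and additive uniform noise are flat. For a flat channel $\bar\kappa=\kappa$. Indeed, given (3), the function $w=\min(k\,d\lambda/d\mu,\,1/c)$ satisfies $U\le wO$ and $\int w\,d\mu\le k$.

We shall work under any one of the following assumptions, in which the channel constants are understood to be finite.

**Assumption (A).** The state $s_0$ is identifiable, the process is observed through $W$, and $u_{\nu+1}\kappa(W)^\nu<1$ for some $\nu\ge1$.

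**Assumption (B).** Condition (1) holds with $(1-\alpha)\bar\kappa(O)^\nu<1$.

**Assumption (C).** We have $\kappa(O)=1$, and there are $\nu\ge1$ and $\alpha>0$ such that $q^{(\nu+1)}(\cdot|s;a_1,\dots,a_{\nu+1})$ and $q^{(\nu+1)}(\cdot|s';a_1,\dots,a_{\nu+1})$ have overlap at least $\alpha$ for all $s,s',a_1,\dots,a_{\nu+1}$.

Assumption (C) needs no distinguished state. Its first part holds whenever the rows of $O$ have a common non-zero minorant.

For a given policy let $P_{b,n}$ be the law of $(h_n,x_n)$, so that $\bar P_{b,n}$ is the law of $h_n$. We extend $b\mapsto P_{b,n}$ linearly to signed measures. Since $(h_n,x_n)$ is a Markov chain whose transitions do not depend on $b$, the distance $d(P_{b,n},P_{b',n})$ is non-increasing in $n$. The next lemma says that two initial laws must either partly merge or be partly told apart by the outputs.

LEMMA 3. *Under (A), (B) or (C) there are $m\ge1$ and $\delta\in(0,1]$ such that, for all $\pi$, $b$ and $b'$,*
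$$\big(1-d(P_{b,m},P_{b',m})\big)+d(\bar P_{b,m},\bar P_{b',m})\ge\delta. \tag{13}$$
*Under (A) or (B) we have $H<\infty$. Under (C) the first term of (13) is by itself at least $\delta$.*

PROOF. Write $\bar d=d(\bar P_{b,m},\bar P_{b',m})$.

(A) Theorem 1(a) gives $H<\infty$. Take $m\ge2H$. Then $P_b^\pi(\tau\le m)\ge1/2$, so $P_b^\pi(x_t=s_0)\ge1/(2m)$ for some $t\le m$. Consider the measure
$$E\longmapsto P_b^\pi\big((h_{t-1},a_t)\in E,\ x_t=s_0\big)=E_b^\pi\big[1_E(h_{t-1},a_t)\,\phi(y_t)\big].$$
It differs in norm from the corresponding measure for $b'$ by at most $2\|\phi\|_\infty\bar d$. On $\{x_t=s_0\}$ the output $y_t$ has the same law in both cases. So the overlap at time $t$, and hence at time $m$, is at least $1/(2m)-2\|\phi\|_\infty\bar d$. Since $\|\phi\|_\infty\ge1$, (13) holds with $\delta=1/(4m\|\phi\|_\infty)$.

(B) Put $m=\nu+1$ and $z=(h_\nu,a_m)$. Choose $\mu,w$ as in (12) with $k=\int w\,d\mu$ and $(1-\alpha)k^\nu<1$. Let $\Lambda$ be the $\sigma$-finite measure on the values of $z$ obtained by using $\pi$ for the actions and $\mu$ for each output. Since $O\le\mu$, the laws of $z$ under $b$ and $b'$ have densities $p$ and $p'$ with respect to $\Lambda$. For the same reason, (1) gives
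$$P^\pi_b(dz,\ x_m\ne s_0)\le(1-\alpha)\Lambda(dz),$$
and likewise for $b'$.

Put $\omega(z)=w(y_1)\cdots w(y_\nu)$. Then $\int\omega p\,d\Lambda\ge1$ by (12), and $\int\omega\,d\Lambda=k^\nu$. The restrictions of $P_{b,m}$ and $P_{b',m}$ to $\{x_m=s_0\}$ therefore have a common part of mass at least
$$\int\big(p\wedge p'-(1-\alpha)\big)^+d\Lambda\ \ge\ \|w\|_\infty^{-\nu}\int\omega\,\big(p-(p-p')^+-(1-\alpha)\big)\,d\Lambda\ \ge\ \delta-\bar d,$$
where $\delta=\|w\|_\infty^{-\nu}(1-(1-\alpha)k^\nu)$. This proves (13). Taking $b'=b$ gives $P_b^\pi(x_m=s_0)\ge\delta$, so $H<\infty$.

(C) Keep $m=\nu+1$ and $z=(h_\nu,a_m)$. Choose $k,U,\lambda,c$ as in (3) for the channel $O$, with $1-k^{-\nu}\le\alpha/4$. We compare laws of $(z,x_m)$. Under $P^{(\lambda)}$ the law of $z$ does not depend on the initial law, so the laws starting from $b$ and $b'$ have overlap at least $\alpha$. Since $P^{(U)}\le k^\nu P^{(\lambda)}$, passing to $P^{(U)}$ moves each of them by at most $\alpha/4$. Since $P\ge c^\nu P^{(U)}$, the true laws have overlap at least $\delta=c^\nu\alpha/2$. Appending $y_m$ does not decrease the overlap. ∎

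We next show that (13) forces exponential forgetting under every policy. The exterior product in the last step is suggested by its use for quantum trajectories in [2].

LEMMA 4. *Assume (13) and put $\theta=\sqrt{1-\delta^2/4}$. Then, for all $\pi$, $b$, $b'$ and $k\ge1$,*
$$\Psi(P_{b,km},P_{b',km})\le3\,\theta^{k/4}\sqrt{d(b,b')}.$$

PROOF. For a finite signed measure $\eta$ on $S$ put $B(\eta)=\sqrt{\eta^+(S)\,\eta^-(S)}$. Disintegrate $P_{\eta,n}(dh,ds)=\Lambda(dh)\,\eta^h(ds)$ and put $B_n(\eta)=\int B(\eta^h)\,\Lambda(dh)$. By homogeneity this does not depend on $\Lambda$. We first prove
$$B_m(\eta)\le\theta B(\eta). \tag{14}$$

Both sides vanish if $\eta$ has only one sign. Otherwise write its Jordan decomposition as $\eta=ce-c'e'$ with $e,e'\in P(S)$. By symmetry we may assume $0<c\le c'$. Let $p,p'$ be the densities of $\bar P_{e,m},\bar P_{e',m}$. The two parts of $\eta^h$ have masses at most $cp$ and $c'p'$, so
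$$B_m(\eta)\le\sqrt{cc'}\int\sqrt{pp'}\,d\Lambda\le\sqrt{cc'}\,\sqrt{1-d(\bar P_{e,m},\bar P_{e',m})^2}.$$
Also $P_{\eta,m}\le c(P_{e,m}-P_{e',m})$. Hence the positive part of $P_{\eta,m}$ has mass at most $c\,d(P_{e,m},P_{e',m})$, while its negative part has mass at most $c'$. By Schwarz's inequality,
$$B_m(\eta)\le\sqrt{cc'}\,\sqrt{d(P_{e,m},P_{e',m})}.$$
One of the two terms in (13) is at least $\delta/2$, so one of these two bounds gives (14). Applying (14) to each $\eta^h$, with the continuation of $\pi$ after $h$, and integrating, we get $B_{n+m}(\eta)\le\theta B_n(\eta)$. Thus $B_{km}(\eta)\le\theta^kB(\eta)$.

Now take $\Lambda=\bar P_{b,km}+\bar P_{b',km}$. Let $p,p'$ be the densities of the two summands, so that $p+p'=1$, and let $b_h,b'_h$ be the conditional laws of $x_{km}$. For $0\le c\le1$ put $\eta_c=cb-(1-c)b'$. Then $B(\eta_c)\le1/2$ and
$$\eta_c^h=c\,p\,b_h-(1-c)\,p'\,b_h'.$$
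At $c=p'$ both parts of this measure have mass $\chi=pp'\,d(b_h,b'_h)$. The masses of the parts are $1$-Lipschitz in $c$, and $[p'-\chi,\,p'+\chi]\subset[0,1]$. Therefore $\int_0^1B(\eta_c^h)\,dc\ge\chi^2$, and so $\int\chi^2d\Lambda\le\theta^k/2$. As $\Lambda$ has mass $2$, Hölder's inequality gives
$$\Psi(P_{b,km},P_{b',km})=\int\sqrt\chi\,d\Lambda\le\sqrt2\,\theta^{k/4}. \tag{15}$$

It remains to gain the factor $\sqrt{d(b,b')}$. Write $b'=b+d(b,b')(e-e')$ with $e,e'\in P(S)$. Disintegrate the laws starting from $b,b',e,e'$ with respect to a common $\Lambda$, and denote the unnormalized fibres by $b^h,b'^h,e^h,e'^h$. With the alternating bilinear map $\Omega(\mu,\mu')=\mu'(S)\mu-\mu(S)\mu'$ we have
$$\Psi(P_{b,km},P_{b',km})=\int\sqrt{\tfrac12\|\Omega(b^h,b'^h)\|}\;d\Lambda,$$
$$\Omega(b^h,b'^h)=d(b,b')\big(\Omega(b^h,e^h)-\Omega(b^h,e'^h)\big).$$
The square root is subadditive. So (15), applied to the pairs $(b,e)$ and $(b,e')$, proves the lemma with the constant $2\sqrt2<3$. ∎

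THEOREM 3. *Under the continuity conditions of this section and any one of (A), (B), (C), the number $\Delta=\sup_n\operatorname{sp}(V_n)$ is finite. There are a constant $g$ and a function $v\in\mathcal L$ which satisfy (10), with $\operatorname{sp}(v)\le4\Delta$ and*
$$|V_n(b)-ng|\le\Delta\qquad\text{for all } n \text{ and } b.$$
*The stationary policy $\pi^*$ given by a Borel maximizer in (10) satisfies $g=J(\pi^*)(b)\ge J(\pi)(b)$ for all $b$ and $\pi$.*

PROOF. Put $M_j=\sup_bV_j(b)$. We claim that there are $G<\infty$ and $\delta'\in(0,1]$ with the following property. For every $j$ and every $b''\in P(S)$ there are $b,b'\in P(S)$ such that
$$V_j(b)\ge M_j-G,\qquad V_j(b'')\ge V_j(b')-G,\qquad d(\bar P_{b,n},\bar P_{b',n})\le1-\delta' \tag{16}$$
for all policies and all $n\ge m$.

Under (C), take $b'=b''$ and any $b$ with $V_j(b)\ge M_j-1$, and use the last assertion of Lemma 3.

Under (A) or (B), take $G=2H$ and $\delta'=1/(4H)$, and let $b$ be the point mass $\delta_{s_0}$. Conditioning on the whole past at time $\tau$ gives
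$$M_j\le H+V_j(\delta_{s_0}). \tag{17}$$
Starting from $b''$, repeat one fixed action. Since $P(\tau\le2H)\ge1/2$, there is a $t\le2H$ for which the law $b'$ of $x_t$ gives mass at least $\delta'$ to $s_0$. Thus $d(b,b')\le1-\delta'$, which implies the last part of (16). Ignoring the first $t$ outputs and then playing optimally for $b'$ shows that $V_j(b'')\ge V_j(b')-t$. The claim is proved.

Fix $n=km$ so large that $\varepsilon=3\theta^{k/4}\le\delta'/4$. Let $v\in\mathcal L$ and $b,b'\in P(S)$. Take a policy which is optimal in (11) for $b$, and use it also for $b'$. Lemmas 2 and 4 give
$$T^nv(b)-T^nv(b')\le n\,d(b,b')+\operatorname{sp}(v)\,d(\bar P_{b,n},\bar P_{b',n})+\varepsilon[v]\sqrt{d(b,b')}. \tag{18}$$
In particular,
$$[T^nv]\le n+\operatorname{sp}(v)+\varepsilon[v]. \tag{19}$$

Put $\Delta_N=\max_{j\le N}\operatorname{sp}(V_j)$ and $L_N=\max_{j\le N}[V_j]$. Since $[V_j]\le j$, (19) gives $L_N\le n+\Delta_N+\varepsilon L_N$. Hence $L_N\le2(n+\Delta_N)$. For $n\le j\le N$, apply (18) to $v=V_{j-n}$ and the pair $b,b'$ of (16). This yields
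$$\operatorname{sp}(V_j)\le2G+n+(1-\delta')\Delta_N+2\varepsilon(n+\Delta_N)\le2G+2n+(1-\delta'/2)\Delta_N .$$
The last bound is trivial for $j<n$. Consequently $\Delta\le4(G+n)/\delta'$, and $\sup_j[V_j]<\infty$.

The sequence $M_j$ is subadditive, the sequence $\inf V_j$ is superadditive, and their difference is at most $\Delta$. They therefore have a common growth rate $g$, with $\inf V_j\le jg\le M_j$. Hence $|V_j-jg|\le\Delta$.

Let $v_0=\limsup_j(V_j-jg)$, which belongs to $\mathcal L$. Fix $b$, and choose a subsequence along which $V_{j+1}(b)-(j+1)g\to v_0(b)$ and the maximizers in $TV_j(b)$ converge. Equicontinuity in the action and Fatou's lemma give $g+v_0(b)\le Tv_0(b)$.

The functions $v_i=T^iv_0-ig$ therefore increase with $i$. They satisfy $|v_i|\le2\Delta$, because $|T^iv_0-V_i|\le\Delta$. By (19), $[v_{in}]$ is bounded in $i$. So the limit $v$ belongs to $\mathcal L$ and has $\operatorname{sp}(v)\le4\Delta$. Monotone convergence in $g+v_{i+1}=Tv_i$ gives (10).

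Finally, iterating (10) gives
$$E^\pi_b\sum_{t=1}^jr_t\le jg+v(b)-E_b^\pi v(b_j), \tag{20}$$
with equality for $\pi^*$. Dividing by $j$ proves the last assertion. ∎

COROLLARY. *Let $W$ be a finite channel, $\nu\ge1$ and $0<\alpha<1$. Consider the processes which satisfy (1) and the continuity conditions.*

(i) *Equation (10) has a bounded Borel solution for all those observed through $W$ with $s_0$ identifiable if and only if $(1-\alpha)\kappa^\nu<1$.*

(ii) *If $W$ is flat, (10) has such a solution for all those whose output laws are all rows of $W$ if and only if $(1-\alpha)\kappa^\nu<1$.*

(iii) *For arbitrary finite $W$, (10) has such a solution for all those whose output laws are all rows of $W$, whatever $\alpha$ and $\nu$ may be, if and only if some output is possible from every input.*

PROOF. By (5), the condition in (iii) means $\kappa=1$. Sufficiency follows from Theorem 3 under (A), (B) and (C), respectively. If $(1-\alpha)\kappa^\nu\ge1$, the echo process satisfies (1) by (9), whichever output law is given to $s_0$. Its optimal average reward is $1$ from each $i$ and $0$ from $s_0$. A bounded solution of (10) would make these equal, by (20). ∎

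The following example, of Kaijser's type [13], shows that identifiability cannot be dropped from (A) and that $\bar\kappa$ cannot be replaced by $\kappa$ in (B).

EXAMPLE. Let $k>10$, $\epsilon=1/k$, $I=\{o,e,1,\dots,k\}$ and $Y=\{e,1,\dots,k\}$. Let $W(\cdot|o)$ be uniform on $\{1,\dots,k\}$, let $W(\cdot|e)=\delta_e$, and let $W(\cdot|i)=(1-\epsilon)\delta_i+\epsilon\delta_e$ for $1\le i\le k$. The rows of $o$ and $e$ have disjoint supports, and $\frac12(\delta_e+\delta_1)$ gives every support mass at least $\frac12$. Hence $\kappa=2$.

Let $\mu_0=(1-\epsilon)\delta_o+\epsilon\delta_e$, and let $\mu_1$ be uniform on $\{1,\dots,k\}$. These input laws produce the same output law. Take $S=\{0,1\}\times I$ and $s_0=(0,o)$, and observe $(c,i)$ with the row $W(\cdot|i)$. Put
$$p_c=\delta_c\times\big((1-\epsilon)\mu_c+\epsilon\mu_{1-c}\big).$$
An action is a pair $(y,c')\in Y\times\{0,1\}$. In state $(c,i)$ it earns $1_{\{c'=c\}}$, and the next state has the law
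$$\begin{cases}(1-\epsilon)p_0+\epsilon p_1 & \text{if } i\notin I_y,\\ p_c & \text{if } i\in I_y,\ y\ne e,\\ p_{1-c} & \text{if } i\in I_y,\ y=e.\end{cases}$$

Under $p_0$ or $p_1$, the states which a fixed action sends to $p_1$ have probability at most $2\epsilon$. All other states move to $s_0$ with probability at least $(1-\epsilon)^3$. Thus (1) holds with $\nu=1$ and $1-\alpha=5/k$, so $(1-\alpha)\kappa<1$.

From a known state, one can name a possible output and then repeat the outputs received. The coordinate $c$ is then always known, and the average reward is $1$.

Start instead from $p_0$. The law of $x_t$ given $(h_{t-1},a_t)$ has the form $(1-z_t)p_0+z_tp_1$, and observing $y_t$ does not change the probability $z_t$ that $c=1$. If the next action repeats $y_t$, then $z_{t+1}$ is $z_t$ or $1-z_t$. Suppose it names $y\ne y_t$. No set $I_y$ contains another, and $p_0,p_1$ charge every input. So $i\notin I_y$ has conditional probability at least some $\zeta>0$ depending only on $k$, and $\min(z_{t+1},1-z_{t+1})\ge\zeta\epsilon$. For small enough $\zeta$ the same bound holds for $z_1$. The average reward from $p_0$ is therefore at most $1-\zeta\epsilon$, and (10) has no bounded Borel solution.

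We have not determined the exact threshold in the remaining case, where $\kappa>1$, the channel is not flat and $s_0$ is not identifiable. There (B) is a sufficient condition.

## 5. Relation to the discounted problem, and successive approximations.

The error made in replacing $g$ by $(1-\beta)I^\beta$ is at most $(1-\beta)D$, where
$$D=\sup_{\beta,\,b}\Big|I^\beta(b)-\frac{g}{1-\beta}\Big|.$$
We say that $s_0$ is *announced* if $O(Y_0|s)=1_{\{s=s_0\}}$ for some Borel set $Y_0$. An announced state is identifiable.

THEOREM 4. *Under the assumptions of Theorem 3, $D\le4\Delta$. If in addition $s_0$ is announced, then $D\le8H$.*

*Let $W$ be finite and $\gamma>\log\kappa$. Let $D(K,\gamma)$ be the supremum of $D$ over the processes which are observed through $W$, announce $s_0$, and satisfy (6) and the continuity conditions. Then $D(K,\gamma)=K^{\rho(\gamma)+o(1)}$ as $K\to\infty$. If $\gamma>C(0)$, then $D(K,\gamma)$ is of exact order $\log K$.*

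PROOF. We have $\sum_t\beta^{t-1}r_t=(1-\beta)\sum_j\beta^{j-1}\sum_{t\le j}r_t$. Hence (20), with equality for $\pi^*$, gives $D\le\operatorname{sp}(v)\le4\Delta$.

If $s_0$ is announced, one may wait until $\tau$ and then use an optimal $j$-stage policy for $s_0$. This gives $V_j(b)\ge V_j(\delta_{s_0})-H$. Together with (17), it yields $\Delta\le2H$. The upper bounds on $D(K,\gamma)$ now follow from Theorem 1.

In the gambling process with $s_0$ announced, $g=0$ and the total reward from the entrance state is $\tau$. Letting $\beta\uparrow1$ gives $D\ge E\tau$. The lower bounds follow from the proof of Theorem 2. ∎

We finally return to the setting of [12], in which the state itself is observed. For bounded Borel $v$ on $S$ let
$$Tv(s)=\max_a\Big\{r(s,a)+\int v\,dq(\cdot|s,a)\Big\}.$$
White's scheme starts from a bounded Borel $v_0$ and sets $g_n=Tv_{n-1}(s_0)$ and $v_n=Tv_{n-1}-g_n$. Here the choice among $k$ actions plays the part of a noiseless channel with $k$ letters.

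THEOREM 5. *Let $k\ge2$, $\nu\ge1$ and $0<\alpha<1$.*

(a) *If $(1-\alpha)k^\nu<1$, then in every completely observed process with $k$ actions satisfying (1), the pairs $\{g_n,v_n\}$ converge uniformly and geometrically to a solution of $g+v=Tv$.*

(b) *If $(1-\alpha)k^\nu\ge1$, there is such a process with $k+1$ states in which this equation has no solution and $v_n$ diverges.*

PROOF. (a) Put $m=\nu+1$ and $\theta=(1-\alpha)k^\nu$. Fix an initial state and a non-randomized policy, so that $a_1$ is determined. For each of the $k^\nu$ strings $(a_2,\dots,a_m)$, the probability that this string is used and $x_m\ne s_0$ is at most $1-\alpha$. Hence $P(x_m=s_0)\ge1-\theta$ under feedback, and White's argument [22] applies.

Indeed, using a policy which is optimal for $T^mv$, we get
$$T^mv-T^mv'\le(1-\theta)(v-v')(s_0)+\theta\sup(v-v').$$
Exchanging $v$ and $v'$ gives $\operatorname{sp}(T^mv-T^mv')\le\theta\operatorname{sp}(v-v')$. The differences $v_{n+1}-v_n$ vanish at $s_0$ for $n\ge1$, so they tend to zero uniformly at a geometric rate. Since $T$ is non-expansive, $g_n$ converges at the same rate, and the limits solve the equation.

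(b) Take the echo process for the noiseless channel on $k$ letters. It satisfies (1) by (9). Here $T^n0(i)=n$ and $T^n0(s_0)=0$. Thus $v_n(i)\to\infty$, and no solution can exist. ∎
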